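# THE TOLERANCE SETS OF NEAR (C,ε)-SUBCONVEXLIKENESS IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a co-radiant set $C$ and a nonempty set $B$ in a locally convex space, we study the set of all $\varepsilon\ge 0$ for which $B$ is nearly $(C,\varepsilon)$-subconvexlike. For every convex $C$, we determine exactly which subsets of $[0,\infty)$ arise in this way. If $0\notin\operatorname{cl}C$ and the positive polar cone of $C$ spans at least three dimensions, they are the unions of an interval $[0,a)$ with an arbitrary closed set. For all other convex $C$, their complements are intervals. For one explicit nonconvex $C\subseteq\mathbb R^3$, every set closed under decreasing limits arises, and no larger family is possible. Finally, for $C=q+\mathbb R^3_+$ with $q\in\mathbb R^3_{++}$, every closed set containing a half-line occurs at a properly efficient point of a smooth three-objective problem on a box.

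**Key words:** *near (C,ε)-subconvexlikeness, co-radiant set, tolerance set, Benson proper efficiency*

**Mathematics Subject Classification:** *90C29, 52A30*

## 1 Introduction

Linear scalarization in vector optimization rests on the convexity of a closed cone generated by the objective values. Yang, Li and Wang [10] isolated this requirement as near cone-subconvexlikeness, and Sach [7] characterized it. For approximate solutions, the ordering cone is replaced by a multiple $C(\varepsilon)$ of a co-radiant set [5]. The corresponding requirement, introduced by Gutiérrez, Huerga and Novo [6], is near $(C,\varepsilon)$-subconvexlikeness:
$$\operatorname{clcone}(B+C(\varepsilon))\ \text{ is convex}.$$

Little seems to be known about how this property depends on $\varepsilon$. Tang and Gao [8, Theorem 3.2], improving [4, Lemma 3.2], proved that it holds at $\varepsilon=0$ if it holds at every $\varepsilon>0$. They also gave a planar set for which it holds at $\varepsilon=1$ and fails at $\varepsilon=0$. These are the closest results we know. There is related geometric work on nonconvex sets with convex projections [1, 2], but there the projection directions are given and the topology of the set is studied.

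The results of [8] suggest two questions. Does near $(C,\varepsilon)$-subconvexlikeness at some tolerances force it at others? More precisely, for a fixed $C$, which subsets of $[0,\infty)$ can be the set of all tolerances at which it holds?

This paper does three things. First, it answers both questions for every convex co-radiant set in every locally convex Hausdorff space (Theorem 3.9). Second, it shows that, when $C$ ranges over all co-radiant sets, closedness under decreasing limits is the only restriction (Theorem 3.11). Third, it characterizes the sets that occur at weakly minimal values of bounded three-objective problems when $C=q+\mathbb R^3_+$, $q\in\mathbb R^3_{++}$, and realizes all of them with smooth data (Theorem 4.2).

## 2 Preliminaries

Let $Y$ be a real locally convex Hausdorff space with dual $Y^*$. We write $\mathbb R_+=[0,\infty)$ and $\mathbb R_{++}=(0,\infty)$, and denote the unit vectors of $\mathbb R^k$ by $e_1,\dots,e_k$. Intervals may be empty or degenerate. For $B\subseteq Y$, the interior, closure and convex hull are $\operatorname{int}B$, $\operatorname{cl}B$ and $\operatorname{co}B$. Further,
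$$\operatorname{cone}B=\mathbb R_+B,\qquad \operatorname{cone}_+B=\mathbb R_{++}B,\qquad B^+=\{y^*\in Y^*: y^*\ge0\text{ on }B\}.$$

**Definition 2.1** ([5]). A set $C\subseteq Y$ is *co-radiant* if $\alpha C\subseteq C$ for all $\alpha>1$. We put $C(\varepsilon)=\varepsilon C$ for $\varepsilon>0$, and $C(0)=\operatorname{cone}_+C$.

From now on, $C$ is a nonempty co-radiant set and $B$ is a nonempty set. Let
$$M_\varepsilon=M_\varepsilon(B,C)=\operatorname{clcone}(B+C(\varepsilon)),\qquad d(C)=\dim\operatorname{span}C^+,\qquad \tau(y^*)=\inf_{c\in C}y^*(c).$$

**Definition 2.2.** The *tolerance set* of $B$ is
$$\Sigma(B,C)=\{\varepsilon\ge0: M_\varepsilon(B,C)\text{ is convex}\}.$$
The family of all tolerance sets belonging to $C$ is $\mathcal S(C)=\{\Sigma(B,C):\emptyset\ne B\subseteq Y\}$.

Two families of subsets of $\mathbb R_+$ will appear:

- $\mathcal R$ consists of the sets that contain the limit of each of their decreasing sequences.
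- $\mathcal T$ consists of the sets $[0,a)\cup E$, where $a\in\mathbb R_+$ and $E\subseteq\mathbb R_+$ is closed, possibly empty.

Clearly $\mathcal T\subseteq\mathcal R$, while $[1,2)\in\mathcal R\setminus\mathcal T$.

**Lemma 2.3.**

(i) *$M_\varepsilon\subseteq M_\delta$ for $0\le\delta\le\varepsilon$. If $\varepsilon_n\downarrow\varepsilon$, then $M_\varepsilon=\operatorname{cl}\bigcup_nM_{\varepsilon_n}$. Consequently $\mathcal S(C)\subseteq\mathcal R$.*

(ii) *If $y+\mathbb R_+v\subseteq B+C(\varepsilon)$, then $\mathbb R_+y+\mathbb R_+v\subseteq M_\varepsilon$. This applies to $y=b+c$ and $v=c$, where $b\in B$ and $c\in C(\varepsilon)$. In particular, $C\subseteq M_\varepsilon$.*

(iii) *$M_\varepsilon(B,C)=M_\varepsilon(B,\operatorname{cl}C)$, and $M_\varepsilon(B_1\cup B_2,C)=M_\varepsilon(B_1,C)\cup M_\varepsilon(B_2,C)$.*

(iv) *If $C$ is convex, then $M_\varepsilon+\operatorname{clcone}C=M_\varepsilon$.*

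*Proof.* (i): The sets $C(\varepsilon)$ decrease as $\varepsilon$ grows. For $\varepsilon>0$ we have $b+\varepsilon c=\lim(b+\varepsilon_nc)$, and for $\varepsilon=0$ we have $C(0)=\bigcup_n C(\varepsilon_n)$. This gives the formula. The last assertion holds because the closure of an increasing union of convex sets is convex.

(ii): The closed cone $M_\varepsilon$ contains $\lambda y+\mu v$ for all $\lambda>0$ and $\mu\ge0$.

(iii) follows from the definition.

(iv): Convexity gives $\alpha C+\beta C=(\alpha+\beta)C$ for $\alpha,\beta>0$, so $C(\varepsilon)+C(0)\subseteq C(\varepsilon)$. Hence $\operatorname{cone}_+(B+C(\varepsilon))$ is stable under addition of $C(0)$. Now take closures. □

Part (i) extends [8, Theorem 3.2] and rests on the same nesting argument. Parts (ii) and (iv) are essentially in [8, Lemmas 2.2 and 2.4]. The next lemma reduces our constructions to dimensions two and three.

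**Lemma 2.4.**

(i) *Let $P:Y\to\mathbb R^k$ be a continuous linear surjection. Then $\mathcal S(\operatorname{cl}P(C))\subseteq\mathcal S(C)$. Equality holds if $C$ is convex and the components of $P$ form a basis of $\operatorname{span}C^+$.*

(ii) *Suppose $0\notin\operatorname{clco}C$, $k\in\{2,3\}$ and $k\le d(C)$. Then there is a continuous linear surjection $P:Y\to\mathbb R^k$, with components in $\operatorname{span}C^+$, such that $C'=\operatorname{cl}P(C)$ satisfies*
$$e_2\in C'\subseteq\{y\in\mathbb R^k: y_2\ge1,\ 2|y_i|\le y_2\text{ for }i\ne2\}.\tag{2.1}$$

*Proof.* (i): Since $P$ is continuous and open, taking preimages commutes with closure. Thus
$$M_\varepsilon(P^{-1}B',C)=P^{-1}M_\varepsilon(B',\operatorname{cl}P(C))$$
for nonempty $B'\subseteq\mathbb R^k$, which proves the inclusion. Under the additional assumptions, the bipolar theorem gives $\ker P\subseteq\operatorname{clcone}C$. Lemma 2.3(iv) then yields $M_\varepsilon(B,C)=M_\varepsilon(P^{-1}P(B),C)$, and equality follows.

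(ii): By separation, there is $f_1\in Y^*$ with $\tau(f_1)>0$. Extend it to linearly independent $f_1,\dots,f_k\in C^+$, scaled so that $h=f_1+\dots+f_k$ has $\tau(h)=1$. Then $0\le f_i\le h$ on $C$. Choose $c^n\in C$ with $h(c^n)\to1$ and $f_i(c^n)\to\alpha_i\in[0,1]$. The functionals $g_i=(f_i-\alpha_ih)/2$ satisfy $2|g_i|\le h$ on $C$. Take $P=(g_2,h)$ or $P=(g_2,h,g_3)$. Its components are linearly independent, and $Pc^n\to e_2$. □

## 3 Characterizations of Tolerance Sets

We begin with the restrictions on $\Sigma(B,C)$. They differ on the two sides of the threshold
$$\varepsilon^*=\inf\{\varepsilon\ge0:\tau(y^*)>0\text{ for some }y^*\in M_\varepsilon^+\}\in[0,\infty].$$

**Lemma 3.1.**

(i) *If $\varepsilon<\varepsilon^*$ and $\varepsilon\in\Sigma(B,C)$, then $M_\varepsilon=M_0$. Hence $[0,\varepsilon]\subseteq\Sigma(B,C)$.*

(ii) *If $\varepsilon>\varepsilon^*$, then $0\notin\operatorname{cl}(B+C(\varepsilon))$.*

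*Proof.* (i): Let $y^*\in M_\varepsilon^+$. Since $C\subseteq M_\varepsilon$ and $\varepsilon<\varepsilon^*$, we have $\tau(y^*)=0$. Therefore $y^*\ge0$ on $B$, and so $y^*\ge 0$ on $M_0$. As $M_\varepsilon$ is a closed convex cone, the bipolar theorem gives $M_0\subseteq M_\varepsilon$.

(ii): Choose $\delta\in[0,\varepsilon)$ and $y^*\in M_\delta^+$ with $\tau(y^*)>0$. For $b\in B$ and $c\in C$ we have $b+\delta c\in M_\delta$, also when $\delta=0$. Thus $y^*(b+\varepsilon c)\ge(\varepsilon-\delta)\tau(y^*)>0$. □

**Remark 3.2.** Since $B\subseteq M_0$, part (i) shows that below the threshold near $(C,\varepsilon)$-subconvexlikeness implies the Sach-type inclusion $\operatorname{co}B\subseteq M_\varepsilon$. If $0\in\operatorname{clco}C$, then $\varepsilon^*=\infty$. Hence [8, Theorem 3.6] holds without convexity of $C$.

Above the threshold we use the following condition.

**(H)** For every neighborhood $U$ of $0$ there is $t\in(0,1)$ with $tC\subseteq C+U$.

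**Lemma 3.3.** *Condition* (H) *holds in each of the following cases:*

(i) *$C$ is convex, or merely star-shaped;*

(ii) *$C=Q+K$, where $Q$ is bounded and $K$ is a cone;*

(iii) *$Y=\mathbb R^n$, and $C+K\subseteq C\subseteq K$ for a polyhedral convex cone $K$.*

*Proof.* If $C$ is star-shaped at $c^0$, then $tC\subseteq C-(1-t)c^0$. In case (ii), $tC\subseteq C-(1-t)Q$.

For (iii), write $K=\Lambda\mathbb R^m_+$ with a matrix $\Lambda$. Fix $\eta>0$ and let $I=\{\nu\in\mathbb Z_+^m:\eta\Lambda\nu\in C\}$. Dickson's lemma [3] states that every $I\subseteq\mathbb Z_+^m$ has a finite subset $I_0$ with $I\subseteq I_0+\mathbb Z_+^m$. Put $C_\eta=\eta\Lambda I_0+K\subseteq C$.

If $c=\Lambda u\in C$ with $u\ge0$, then rounding the coordinates of $u/\eta$ upwards gives an element of $I$. So every point of $C$ is within distance $\eta\sqrt m\,\|\Lambda\|$ of $C_\eta$. Since $C_\eta$ satisfies (H) by (ii) and $\eta$ is arbitrary, $C$ satisfies (H). □

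**Lemma 3.4.** *Suppose* (H) *holds, $0\le\delta<a$ and $0\notin\operatorname{cl}(B+C(\delta))$. Then $M_a=\bigcap_{\varepsilon<a}M_\varepsilon$. Consequently, $a\in\operatorname{cl}\Sigma(B,C)$ implies $a\in\Sigma(B,C)$.*

*Proof.* Let $v$ belong to the intersection, and let $\eta\in(0,1)$. Let $\rho$ be a continuous seminorm with $\rho\ge1$ on $B+C(\delta)$. Every continuous seminorm is dominated by one of this kind.

By (H), there is $\varepsilon\in(\delta,a)$ with $C(\varepsilon)\subseteq C(a)+\{\rho\le\eta\}$. Choose $\lambda\ge0$ and $y\in B+C(\varepsilon)$ with $\rho(v-\lambda y)\le\eta$. Then $\lambda\le\rho(\lambda y)\le\rho(v)+1$. There is $y'\in B+C(a)$ with $\rho(y-y')\le\eta$, whence
$$\rho(v-\lambda y')\le\eta(\rho(v)+2).$$
This proves $v\in M_a$. The last assertion follows from this formula when $a$ is approached from the left, and from Lemma 2.3(i) otherwise. □

**Theorem 3.5.** *If $C$ satisfies* (H), *then $\mathcal S(C)\subseteq\mathcal T$.*

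*Proof.* Write $\Sigma=\Sigma(B,C)$. By Lemma 3.1(i), the set $\Sigma\cap[0,\varepsilon^*)$ is either closed or of the form $[0,a)$. The set $\Sigma\cap[\varepsilon^*,\infty)$ is closed. Indeed, its limit points above $\varepsilon^*$ belong to it by Lemmas 3.1(ii) and 3.4, and the possible limit point $\varepsilon^*$ belongs to it by Lemma 2.3(i). □

We turn to the converse. The following objects in $\mathbb R^3$ are used in two constructions. Fix $a\ge0$, and for $r,t\ge0$ put
$$\ell_t(y)=y_2-\frac{t}{1+t}\,y_1,\qquad W_t=\{y: y_2\ge0,\ \ell_t(y)\ge0\},\qquad L=\mathbb Re_3,$$
$$p(r)=\big((1+r)^2,\ r^2-a,\ 0\big),\qquad H_r=p(r)-\mathbb R_+e_1 .$$
A direct computation gives
$$\ell_t(b)\ge\ell_t(p(r))=\frac{(r-t)^2}{1+t}-(a+t),\qquad b\in H_r+L.\tag{3.1}$$
If $t>0$, $\ell_t(w)=0$ and $w_2>0$, then
$$W_t=\mathbb R_+w-\mathbb R_+e_1+L=\operatorname{clcone}(w-\mathbb R_+e_1+L).\tag{3.2}$$

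**Theorem 3.6.** *Let $C$ be a co-radiant set, not necessarily convex, with $0\notin\operatorname{clco}C$ and $d(C)\ge3$. Then $\mathcal T\subseteq\mathcal S(C)$.*

*Proof.* By Lemma 2.4, we may assume that $C$ is a closed subset of $\mathbb R^3$ satisfying (2.1). Let $S=[0,a)\cup E$ with $E\subseteq[a,\infty)$ closed, and use this $a$ in the definition of $p$.

By (2.1), $\ell_t(c)\ge c_2/2$ on $C$. Hence $m(t)=\min_C\ell_t$ is attained, and $1/2\le m(t)\le1$. The function $s\mapsto\inf_{c\in C}(c_2-sc_1)$ is finite and concave on $[-1,1]$, and takes its maximum $1$ at $s=0$. Thus $m$ is continuous and nonincreasing. It follows that
$$\kappa(t)=\frac{a+t}{m(t)}$$
is an increasing homeomorphism of $\mathbb R_+$ onto $[a,\infty)$.

*Case 1. $a\in E$.* The set $\Theta=\kappa^{-1}(E)$ is closed and contains $0$. Define
$$B_1=\bigcup_{r\ge0}H_r,\qquad B_2=\bigcup_{r\in\Theta}(H_r+L),\qquad B=B_1\cup B_2.$$
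By Lemma 2.3(ii), $L\subseteq M_\varepsilon$ for all $\varepsilon$. Therefore
$$M_\varepsilon\text{ is convex}\ \Longrightarrow\ M_\varepsilon+L=M_\varepsilon.\tag{3.3}$$

Since $H_0+L\subseteq B$ and $e_2\in C$, the set $B+C(\varepsilon)$ contains $\{y:y_1\le1,\ y_2>\varepsilon-a\}$. It is also contained in $\{y:y_2\ge\varepsilon-a\}$. So $M_\varepsilon=\mathbb R^3$ for $\varepsilon<a$, and $M_a=W_0$. Both cones are convex.

Now let $\varepsilon=\kappa(t)$ with $t>0$. By (3.1) and $\varepsilon m(t)=a+t$, we have $M_\varepsilon\subseteq W_t$. Let $\bar c$ minimize $\ell_t$ on $C$, and put $w=p(t)+\varepsilon\bar c$. Then $w\in M_\varepsilon$, $\ell_t(w)=0$ and $w_2>0$.

If $t\in\Theta$, then $w-\mathbb R_+e_1+L\subseteq B+C(\varepsilon)$. By (3.2), $M_\varepsilon=W_t$ is convex.

Suppose $t\notin\Theta$. As $\Theta$ is closed, there is $\gamma\in(0,1/2]$ with
$$\frac{(r-t)^2}{1+t}\ge\gamma\big(r^2+2(a+t)\big),\qquad r\in\Theta.$$
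Consider $y=b+\varepsilon c$ with $b\in H_r+L$, $r\in\Theta$ and $c\in C$. Put $u=\varepsilon\ell_t(c)-(a+t)\ge0$. Then
$$\ell_t(y)\ge\frac{(r-t)^2}{1+t}+u,\qquad y_2\le r^2+2\varepsilon\ell_t(c)=r^2+2(a+t)+2u.$$
Thus $\ell_t(y)\ge\gamma y_2$ on $M_\varepsilon(B_2,C)$, so this cone misses the line $w+L$.

If instead $b\in B_1$, then $y_2\ge(\varepsilon-a)c_2$ and $|y_3|\le\varepsilon c_2/2$. Hence $2(\varepsilon-a)|y_3|\le\varepsilon y_2$ on $M_\varepsilon(B_1,C)$.

It follows that $M_\varepsilon\cap(w+L)$ is nonempty and bounded. By (3.3), $M_\varepsilon$ is not convex. Thus $\Sigma(B,C)=S$.

*Case 2. $a\notin E$.* Let $B$ be the set constructed in Case 1 for $E\cup\{a\}$. Choose $a'>a$ with $[a,a']\cap E=\emptyset$, and put
$$t'=\kappa^{-1}(a'),\qquad b^0=-a'\Big(\frac{1+t'}{t'},\,1,\,0\Big),\qquad B'=B\cup\{b^0\}.$$
Now $M_\varepsilon$ denotes $M_\varepsilon(B',C)$. Implication (3.3) remains valid, and $M_\varepsilon=\mathbb R^3$ for $\varepsilon<a$.

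Let $\varepsilon=\kappa(t)\ge a'$. Then $\ell_t(b^0)\ge0$, so each $y=b^0+\varepsilon c$ with $c\in C$ satisfies
$$0\le y_2\le\varepsilon c_2\le2\ell_t(y).$$
The added cone therefore lies in $W_t$ and misses $w+L$. By Case 1, $M_\varepsilon$ is convex exactly when $\varepsilon\in E$.

Finally, let $a\le\varepsilon<a'$. The set $B'+C(\varepsilon)$ has points with $y_2<0$, namely $b^0+se_2$ for $\varepsilon<s<a'$. Any of its points with $y_2<0$ has the form $b^0+c$ with $c\in C(\varepsilon)$ and $c_2<a'$, and so satisfies $|y_3|\le a'/2\le|y_1|$. Hence $M_\varepsilon\cap\{y_2<0\}$ is nonempty and contained in $\{|y_3|\le|y_1|\}$. By (3.3), $M_\varepsilon$ is not convex. Thus $\Sigma(B',C)=S$. □

Combining Lemma 3.3 with Theorems 3.5 and 3.6 gives the following.

**Corollary 3.7.** *If* (H) *holds, $0\notin\operatorname{clco}C$ and $d(C)\ge3$, then $\mathcal S(C)=\mathcal T$. This applies to every nonempty $C\subseteq\mathbb R^n_+$, $n\ge3$, with $C+\mathbb R^n_+=C$ and $0\notin\operatorname{cl}C$, whether convex or not.*

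The plane behaves differently.

**Lemma 3.8.** *Let $Y=\mathbb R^2$, and suppose that some $y^*\in M_\varepsilon^+$ is positive on $C$. Then $M_\varepsilon$ is convex if and only if $\operatorname{co}C\subseteq M_\varepsilon$.*

*Proof.* Necessity follows from $C\subseteq M_\varepsilon$. For sufficiency, identify the rays of the half-plane $\{y^*\ge0\}$ with angles in $[0,\pi]$. The rays through $\operatorname{co}C$ form an interval $J\subseteq(0,\pi)$. For $b\in B$ and $c\in C(\varepsilon)$, the rays of $\mathbb R_+(b+c)+\mathbb R_+c$ form an interval meeting $J$. By Lemma 2.3(ii), $M_\varepsilon$ corresponds to the closure of the union of $J$ and these intervals. That closure is a subinterval of $[0,\pi]$, so $M_\varepsilon$ is convex. □

We can now give the complete classification for convex co-radiant sets.

**Theorem 3.9.** *Let $C\subseteq Y$ be a nonempty convex co-radiant set.*

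(i) *If $d(C)\le1$, then $\mathcal S(C)=\{\mathbb R_+\}$.*

(ii) *If $d(C)\ge2$ and $0\in\operatorname{cl}C$, then $\mathcal S(C)=\{\emptyset,\mathbb R_+\}$.*

(iii) *Let $d(C)=2$ and $0\notin\operatorname{cl}C$. If $C$ lies in no closed hyperplane through $0$, then $\mathcal S(C)$ consists of $\mathbb R_+$ and the sets $\mathbb R_+\setminus[a,a')$, where $0\le a<a'\le\infty$. Otherwise, it consists of these sets together with the sets $\mathbb R_+\setminus(a,a')$.*

(iv) *If $d(C)\ge3$ and $0\notin\operatorname{cl}C$, then $\mathcal S(C)=\mathcal T$.*

*Proof.* (i): Apply Lemma 2.4(i). Every cone in a space of dimension at most one is convex.

(ii): The set $\operatorname{cl}C$ is convex, co-radiant and contains $0$, so it is a cone. By Lemma 2.3(iii), $M_\varepsilon$ does not depend on $\varepsilon$. The choice $B=Y$ gives $\mathbb R_+$. For linearly independent $f_1,f_2\in C^+$, the closed nonconvex cone $B=\{f_1\ge0\}\cup\{f_2\ge0\}$ satisfies $B+\operatorname{cl}C=B$ and gives $\emptyset$.

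(iii): By Lemma 2.4, assume that $C\subseteq\mathbb R^2$ is closed and satisfies (2.1). Then either $C=[1,\infty)e_2$ or $\operatorname{int}C\ne\emptyset$. The first alternative holds exactly when the original set lies in a closed hyperplane through $0$, since a functional vanishing on that set belongs to its positive polar cone and so factors through $P$.

Lemmas 3.8 and 2.3(i) give $[\varepsilon^*,\infty)\subseteq\Sigma(B,C)$. By Lemma 3.1(i), the complement of $\Sigma(B,C)$ is therefore empty or of the form $[a,a')$ or $(a,a')$.

To obtain the complement $[a,a')$, take
$$B=(\mathbb R\times\{-a\})\cup\{(-r,-r):a<r<a'\}.$$
Then $M_\varepsilon=\mathbb R^2$ for $\varepsilon<a$, and $M_\varepsilon=\{y_2\ge0\}$ for $\varepsilon\ge a'$. For $a\le\varepsilon<a'$,
$$\{y_2\ge0\}\subsetneq M_\varepsilon\subseteq\{y_2\ge0\}\cup\{y_1\le y_2\}.$$
In this range $M_\varepsilon$ strictly contains a closed half-plane but omits $-e_2$, so it is not convex.

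Suppose $C=[1,\infty)e_2$. Fix $0<\eta<a'-a$, and add to $B$ the curve
$$\Gamma=\{(x,-a-\sqrt{|x|}):|x|\le\eta^2\}.$$
Every $y$ with $y_1\ne0$ has a small positive multiple in $\Gamma+C(a)$, so $M_a$ becomes $\mathbb R^2$. For $\varepsilon>a$, the points of $\Gamma+C(\varepsilon)$ with $y_2<0$ satisfy $|y_1|\ge(\varepsilon-a)^2$ and $|y_2|\le\eta$, so we still have $-e_2\notin M_\varepsilon$. There are no such points when $\varepsilon\ge a'$. The complement of the tolerance set is now $(a,a')$.

Suppose instead that $\operatorname{int}C\ne\emptyset$, and that some tolerance set has complement $(a,a')\neq\emptyset$. Then $M_a$ is convex. If $M_a\ne\mathbb R^2$, a nonzero $y^*\in M_a^+$ is positive on $\operatorname{int}C$. Apply Lemma 3.8 to the convex co-radiant set $\operatorname{int}C$, whose closure is $C$. It shows that $M_\varepsilon$ is convex for all $\varepsilon>a$, a contradiction. If $M_a=\mathbb R^2$, then by Lemma 2.3(i) some $M_\varepsilon$ with $\varepsilon\in(a,a')$ meets $-\operatorname{int}C$. Lemma 2.3(iv) gives $M_\varepsilon=\mathbb R^2$, again a contradiction.

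(iv): This follows from Lemma 3.3(i) and Corollary 3.7. □

**Remark 3.10.** For convex $C$, a tolerance set misses at most one point of its closure. If it misses such a point $a$, it contains all of $[0,a)$. Theorems 3.6 and 4.3 of [8] assume that $C$ is convex and $0\in\operatorname{cl}C(\varepsilon)$ for some $\varepsilon>0$. They thus fall under (i) or (ii), where the tolerance plays no role.

Condition (H) cannot be dropped from Theorem 3.5. In fact, one nonconvex set realizes everything that Lemma 2.3(i) permits. Let
$$C_*=\Big\{y\in\mathbb R^3:\ 2|y_1|\le y_2-1,\ \ y_3\ge0,\ \text{ and }\ \big(y_2\ge2\ \text{ or }\ y_3/y_2\in\{1!,2!,3!,\dots\}\big)\Big\}.$$
This set is closed, pointed and co-radiant. It has nonempty interior and generates a convex cone.

**Theorem 3.11.** $\mathcal S(C_*)=\mathcal R$.

*Proof.* Let $S\in\mathcal R$. Each point of $\operatorname{cl}S\setminus S$ is the left endpoint of a component of $\mathbb R\setminus\operatorname{cl}S$. So these points can be listed as $t_1,t_2,\dots$, where the list may be finite or empty.

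Let $S_0$ be a countable dense subset of $S$ that includes the countably many points of $S$ isolated from the right. Every point of $S$ is the limit of a nonincreasing sequence in $S_0$. Let $(r_n)$ be a sequence in $S_0$ taking each value of $S_0$ infinitely often. Choose integers $k_n\ge n$ such that
$$(t_i-r_n)\,k_n!\ge n\quad\text{whenever } i\le n\text{ and }t_i>r_n.\tag{3.4}$$
Use the notation of (3.1) with $a=0$, and define
$$\Pi_n=H_{r_n}+\big([-n,n]-r_nk_n!\big)e_3,\qquad B=L\cup\bigcup_{r\ge0}H_r\cup\bigcup_n\Pi_n .$$
If $S=\emptyset$, the sets $\Pi_n$ are omitted.

For $t\ge0$ and $c\in C_*(t)$ we have $2|c_1|\le c_2-t$ and $c_3\ge0$. So for $y=b+c$ with $b\in H_r+L$, (3.1) gives
$$\ell_t(y)\ge\frac{(r-t)^2}{1+t}+\frac{c_2-t}{2},\qquad y_1\le(1+r)^2+\frac{c_2-t}{2}.\tag{3.5}$$
As $L\subseteq H_0+L$, it follows that $M_t\subseteq W_t$.

*First, we show $S\subseteq\Sigma(B,C_*)$.* Let $t\in S_0$ with $t>0$. The point $(0,t,tk_n!)$ lies in $C_*(t)$, and $r_n=t$ for infinitely many $n$. Hence $B+C_*(t)\supseteq H_t+te_2+L$. By (3.2) with $w=p(t)+te_2$, we get $M_t=W_t$. If $0\in S_0$, then $B\supseteq H_0+L$, so $B+C_*(0)\supseteq\{y_1\le1,\ y_2>0\}$ and $M_0=W_0$. Thus $S_0\subseteq\Sigma(B,C_*)$, and Lemma 2.3(i) extends this to $S$.

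*Next, suppose that $t\notin S$ and $M_t$ is convex.* The cone $M_t$ contains $L$ and $p(t)+(0,t,t)$. It therefore contains
$$v=\big((1+t)^2,\ t(1+t),\ -1\big),\qquad\text{where }\ell_t(v)=0.$$
Choose $\lambda_j>0$ and $y^j=b^j+c^j$, with $b^j\in B$ and $c^j\in C_*(t)$, such that $\lambda_jy^j\to v$. For large $j$ we have $y_1^j>y_2^j\ge0$ and $y^j_3<0$. The first inequality excludes $b^j\in L$, and the last excludes $b^j\in\bigcup_r H_r$. Hence $b^j\in\Pi_{n_j}$ for some $n_j$.

Since $\ell_t(y^j)/y_1^j\to0$, (3.5) forces $r_{n_j}\to t$ and $c_2^j\to t$. Because $r_{n_j}\in S$, $t\notin S$ and $S\in\mathcal R$, we have $n_j\to\infty$ and $r_{n_j}<t$ for large $j$. In particular, $t>0$ and $t$ is one of the $t_i$. By (3.5), $(y_1^j)$ is bounded. As $y_3^j/y_1^j$ converges, $(y_3^j)$ is bounded too.

For large $j$ we have $t\le c_2^j<2t$, so $c_3^j=c_2^j\,m_j!$ for some integer $m_j\ge1$. Write $n=n_j$. If $m_j\ge k_n$, then (3.4) gives
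$$y_3^j\ge(t-r_n)k_n!-n\ge0,$$
which is false. Hence $m_j<k_n$ for all large $j$, and
$$y_3^j\le\Big(\frac{2t}{k_n}-r_n\Big)k_n!+n\longrightarrow-\infty .$$
This contradicts boundedness. So $\Sigma(B,C_*)=S$. The inclusion $\mathcal S(C_*)\subseteq\mathcal R$ is Lemma 2.3(i). □

**Remark 3.12.** Dimension three is the least possible in Theorem 3.11. In $\mathbb R^2$, Lemma 3.8 applies to every $\varepsilon>\varepsilon^*$, and its condition $\operatorname{co}C\subseteq M_\varepsilon$ persists when $\varepsilon$ decreases. Together with Lemmas 2.3(i) and 3.1(i), this shows that every planar tolerance set is a union of at most two intervals, even for nonconvex $C$.

## 4 Tolerance Sets of Vector Optimization Problems with Set-Valued Maps

Let $A$ be a nonempty subset of a linear space $X$, and let $D$ be a closed convex cone in a locally convex Hausdorff space $Z$. For $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$, consider
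$$(VP)\qquad\min_{x\in V}F(x),\qquad V=\{x\in A:G(x)\cap(-D)\ne\emptyset\}.$$
Let $\bar x\in V$ and $\bar y\in F(\bar x)$. Following [4], $(\bar x,\bar y)$ is a *$(C,\varepsilon)$-Benson proper efficient element* if
$$M_\varepsilon(F(V)-\bar y,C)\cap(-C(\varepsilon))\subseteq\{0\}.$$
The scalarization and multiplier results [8, Theorems 4.6 and 4.8] assume that
$$\operatorname{clcone}\Big(\bigcup_{x\in A}\big[(F(x)-\bar y)\times G(x)\big]+C(\varepsilon)\times D\Big)\ \text{ is convex}.\tag{4.1}$$

**Corollary 4.1.** *Let $C$ be a convex co-radiant set with $0\notin\operatorname{cl}C$ and $d(C)+d(D)\ge3$. As $X,A,F,G,\bar x,\bar y$ vary, the sets $\{\varepsilon\ge0:\text{(4.1) holds}\}$ are exactly the members of $\mathcal T$.*

*Proof.* We have $(C\times D)(\varepsilon)=C(\varepsilon)\times D$ and $(C\times D)^+=C^+\times D^+$. So Theorem 3.9(iv) gives $\mathcal S(C\times D)=\mathcal T$, and each of the sets in question belongs to $\mathcal T$.

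Conversely, given a nonempty $B\subseteq Y\times Z$, take $X=Y\times Z$, $A=B\cup\{0\}$ and $\bar x=0$, and let $F$ and $G$ be the coordinate projections. By Lemma 2.3(ii) and (iii), adjoining $0$ to $B$ changes none of the cones $M_\varepsilon$. □

The corollary already covers one objective with two inequality constraints, where $C=[1,\infty)$ and $D=\mathbb R^2_+$. Its proof uses unbounded sets. We finish by showing that complicated tolerance sets also occur for smooth problems on a box.

**Theorem 4.2.** *Let $Y=\mathbb R^3$, $q\in\mathbb R^3_{++}$, $C=q+\mathbb R^3_+$ and $S\subseteq\mathbb R_+$. The following are equivalent.*

(i) *$S$ is closed and contains a half-line.*

(ii) *$S=\Sigma(f(V)-f(\bar x),C)$, where $V\subseteq\mathbb R^3$ is a compact box, $f:\mathbb R^3\to\mathbb R^3$ is of class $C^\infty$, and $\bar x$ minimizes on $V$ a weighted sum of the components of $f$ with positive weights.*

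(iii) *$S=\Sigma(F(V)-\bar y,C)$ for a problem (VP) in which $F(V)$ is bounded and $\bar y\in F(V)$ is weakly minimal, that is, $(F(V)-\bar y)\cap(-\mathbb R^3_{++})=\emptyset$.*

*Proof.* (ii)⇒(iii) is immediate.

(iii)⇒(i): Put $B=F(V)-\bar y$. Since $B$ is bounded, $M_\varepsilon=\mathbb R^3_+$ for large $\varepsilon$. For each $\delta>0$, the set $B+C(\delta)$ misses the neighborhood $\delta q-\mathbb R^3_{++}$ of $0$. So $S$ is closed by Lemmas 3.4 and 2.3(i).

(i)⇒(ii): After rescaling the coordinates, $q=(1,1,1)$. Choose $N>0$ with $[N,\infty)\subseteq S$. Every closed subset of $\mathbb R$ is the zero set of a nonnegative $C^\infty$ function (see [9]). Let $g:\mathbb R\to\mathbb R_+$ be a $C^\infty$ function whose zeros in $[0,N]$ form $S\cap[0,N]$. Put $v(r)=2r^2+2r+1$ and
$$b(r,s)=\big(-2r-1,\ v(r)+g(r)\cos s,\ v(r)+g(r)\sin s\big),$$
$$f(\lambda,r,s)=\lambda\,b(r,s),\qquad V=[0,1]\times[0,N]\times[0,\pi/2].$$
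The sum of the components of $f$ is nonnegative on $V$, and $f(\bar x)=0$ at $\bar x=0$.

Let $B=b([0,N]\times[0,\pi/2])$. For $0<\lambda\le1$ we have $\lambda B+C(\varepsilon)\subseteq\lambda(B+C(\varepsilon))$. Together with Lemma 2.3(ii), this gives
$$M_\varepsilon:=M_\varepsilon(f(V),C)=\operatorname{clcone}(B+\varepsilon q+\mathbb R^3_+),\qquad\varepsilon\ge0.$$
If $\varepsilon\ge2N+1$, then $\varepsilon\in S$ and $M_\varepsilon=\mathbb R^3_+$ is convex.

Let $\varepsilon<2N+1$. On the interval $J=\{r\in[0,N]:2r+1>\varepsilon\}$, define
$$\alpha(r)=\frac{v(r)+\varepsilon}{2r+1-\varepsilon}=2\varepsilon+1+\frac{2(r-\varepsilon)^2}{2r+1-\varepsilon},\qquad\beta(r)=\frac{g(r)}{2r+1-\varepsilon}.$$
The derivative $\alpha'(r)=4(r-\varepsilon)(r+1)/(2r+1-\varepsilon)^2$ has the sign of $r-\varepsilon$. The sublevel sets of $\alpha$ are compact, so the set
$$Q=\big\{(\alpha(r)+\beta(r)\cos s,\ \alpha(r)+\beta(r)\sin s): r\in J,\ s\in[0,\pi/2]\big\}+\mathbb R^2_+$$
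is closed.

All points of $B+\varepsilon q+\mathbb R^3_+$ have positive second and third coordinates. Those with $y_1<0$, when scaled to $y_1=-1$, fill exactly $\{-1\}\times Q$. With Lemma 2.3(iv), we obtain
$$M_\varepsilon=\operatorname{cone}(\{-1\}\times Q)\cup\mathbb R^3_+=\operatorname{cone}(\{-1\}\times Q)+\mathbb R^3_+ .$$
Thus $M_\varepsilon$ is convex if and only if $Q$ is convex.

*Case 1. $\varepsilon\in S$.* The function $\alpha$ attains its minimum at $r_0=\min\{\varepsilon,N\}$, and $\beta(r_0)=0$. Hence $Q=(\alpha(r_0),\alpha(r_0))+\mathbb R^2_+$ is convex.

*Case 2. $\varepsilon\notin S$.* Then $\varepsilon\in J$. Suppose that $Q$ is convex. Since $Q$ is symmetric in its two coordinates, their sum attains its minimum over $Q$ at a diagonal point. This point corresponds to a minimizer $(r_1,s_1)$ of
$$2\alpha(r)+\beta(r)(\cos s+\sin s).$$
If $\beta(r_1)>0$, then $s_1\in\{0,\pi/2\}$ and the point is not diagonal. So $g(r_1)=0$, and $r_1$ minimizes $2\alpha+\beta$ on $J$. In particular, $r_1\ne\varepsilon$. As $g\ge0$ on $\mathbb R$, we have $g'(r_1)=0$, and thus $\beta'(r_1)=0$. Therefore $2\alpha+\beta$ has negative derivative at $r_1$ in the direction of $\varepsilon$, a contradiction. □

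**Remark 4.3.** In (ii), the weighted sum is nonnegative on $M_\varepsilon$ and negative on $-C(\varepsilon)$. So $(\bar x,f(\bar x))$ is a $(C,\varepsilon)$-Benson proper efficient element for every $\varepsilon\ge0$, with one scalarizing functional for all tolerances. The convexity hypothesis of a scalarization theorem can thus switch on and off infinitely often while its conclusion holds throughout.

**Example 4.4.** In the last construction, take $N=1$ and $g(r)=r^2(1-r)^2$. The tolerance set is $\{0\}\cup[1,\infty)$. So $f$ is nearly $\mathbb R^3_+$-subconvexlike on $V$, but is not nearly $(C,\varepsilon)$-subconvexlike for any $\varepsilon\in(0,1)$. The converse of [8, Theorem 3.2] therefore fails even for analytic data and arbitrarily small tolerances. If instead $g$ vanishes exactly on the Cantor set, the tolerance set is the union of the Cantor set and $[1,\infty)$.
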